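# OVERPREDICTION OF MARKOWITZ'S OPTIMAL RETURN UNDER SCALAR GARCH FEEDBACK

Claude

*Autonomous unpublished manuscript*

For $n$ independent observations on $p$ assets, with $p/n\to y\in(0,1)$ and a growing Sharpe ratio, Bai, Liu, and Wong (2009) showed that the plug-in estimate of the optimal return is too large by the factor $(1-y)^{-1/2}$. We determine the factor for serially dependent returns. The conditional covariance follows a scalar BEKK recursion of any order, started at its long-run level, with total weight on past returns bounded away from one. We treat two cases: martingale differences with a conditional fourth-moment bound and lag weights of order $o(1/\log n)$, and conditionally Gaussian returns with no such restriction on the weights. In the first case, if the memory is $o(n)$, then $1/(1-y)$ is replaced by the positive root of $1-1/\gamma=y(1+\rho/\gamma)^2$, where $\rho$ is the limit of $a/(1-a-b)$ for GARCH(1,1). In both cases, the classical factor and its bootstrap correction remain valid exactly when the average feedback within the sample vanishes. We give a new correction that is consistent whenever the memory is $o(n)$. All stochastic limits are in probability.

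KEY WORDS: mean-variance optimization, large random matrix, multivariate GARCH, martingale, bias correction.

## 1. INTRODUCTION

The mean-variance (MV) procedure of Markowitz (1952) needs a mean vector and a covariance matrix. When both are estimated and the number of assets is comparable to the sample size, the resulting "plug-in" return is too high. Bai, Liu, and Wong (2009), henceforth BLW, measured this overprediction for independent observations with finite fourth moments. They found the factor $(1-y)^{-1/2}$ and removed it by a parametric bootstrap.

Much has since been added for independent observations. Bai, Li, and Wong (2013) and Bai et al. (2016) propose other corrections. Bodnar et al. (2024) estimate the efficient frontier, and Hong, Li, and Pan (2026) treat $p>n$. El Karoui (2010) finds the factor for elliptical returns and allows linear correlation over time. Yaskov (2016) allows martingale-type dependence in the Marčenko-Pastur (MP) theorem, with nonrandom covariance matrices.

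These models have no *feedback*: a realized return does not alter the covariance of later returns. Feedback is the defining feature of multivariate GARCH models, such as the BEKK model of Engle and Kroner (1995). The work closest to ours is Ding and Zheng (2024). They identify when the limiting spectrum under a first-order scalar BEKK model differs from the independent case, and they construct an adjusted covariance matrix with the classical spectrum. To our knowledge, neither the nonclassical limit nor its effect on the optimal return has been determined.

We determine both for the model of Section 2.2, which starts at its long-run covariance and contains BLW's model. With lag weights of order $o(1/\log n)$ and a conditional fourth-moment bound, we obtain a replacement for the MP equation (Theorem 2.1). Under these conditions, or with conditionally Gaussian returns, we obtain the plug-in return for every mean vector and covariance matrix (Theorem 3.1). In the first case with memory $o(n)$, BLW's constant $1/(1-y)$ becomes
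$$
\gamma=\frac{1+2y\rho+\sqrt{1+4y\rho(1+\rho)}}{2(1-y)},\tag{1.1}
$$
where $\rho$ measures the feedback. At $y=1/2$ and $\rho=1$, it rises from $2$ to $4.24$. Theorem 3.2 gives the resulting error of BLW's bootstrap and, for memory $o(n)$, a consistent replacement. Our limits hold in probability, whereas BLW's are almost sure.

The usual leave-one-out argument is unavailable, because each observation affects its successors. We instead let each observation enter the sample covariance matrix with an inflated weight, and withdraw the excess as its effect on later observations is realized. This draws on the barrier method of Batson, Spielman, and Srivastava (2012) and Srivastava and Vershynin (2013), and on the resolvent martingales of von Soosten and Warzel (2019). We also use a comparison argument as in Yates (1995) and Oliveira's (2016) Gaussian smoothing for the smallest eigenvalue. The Gaussian case combines a random-coefficient representation (cf. Tsay 1987) with El Karoui's (2010) method.

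## 2. THEORY

Known results are labeled propositions, and new ones are labeled theorems or lemmas. The new results are proved in the Appendix. Throughout, $y_n=p/n\to y\in(0,1)$ and $\sigma_0>0$ is fixed. The mean $\mu$ and the positive definite covariance $\Sigma$ may depend on $n$ in any way.

### 2.1. Optimal Solution

The optimal return is
$$
R=\max\{\mathbf c^T\mu:\ \mathbf c^T\mathbf 1\le1,\ \mathbf c^T\Sigma\mathbf c\le\sigma_0^2\}.\tag{2.1}
$$
Put
$$
\ell=(\mathbf 1^T\Sigma^{-1}\mathbf 1)^{-1/2},\qquad \alpha=\ell\,\mathbf 1^T\Sigma^{-1}\mu,\qquad \beta=(\mu^T\Sigma^{-1}\mu-\alpha^2)^{1/2}.
$$

PROPOSITION 2.1 (cf. Merton 1972; BLW). *We have $R=\mathcal R(\alpha,\beta,\ell)$, where*
$$
\mathcal R(\alpha,\beta,\ell)=\max\{\alpha s+\beta t:\ s^2+t^2\le\sigma_0^2,\ s\le\ell\}.
$$

Indeed, write $\Sigma^{-1/2}\mu=\alpha u+\beta v$ with $u=\ell\Sigma^{-1/2}\mathbf 1$ and $u,v$ orthonormal. Then $s$ and $t$ are the coordinates of $\Sigma^{1/2}\mathbf c$ along $u$ and $v$.

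BLW assume that $\mu^T\Sigma^{-1}\mu/n$, $\mathbf 1^T\Sigma^{-1}\mathbf 1/n$, and $\mathbf 1^T\Sigma^{-1}\mu/n$ converge to the entries of a positive definite matrix. This implies
$$
\beta\to\infty,\qquad \alpha=O(\beta),\qquad \ell\to0.\tag{2.2}
$$
We assume (2.2) only where stated.

### 2.2. The Return Process

We observe $x_t=\mu+\Sigma^{1/2}e_t$ for $1\le t\le n$. The vectors $e_t$ are adapted to a filtration $(\mathcal F_t)$, and $E_t$ denotes expectation given $\mathcal F_t$. We assume $E_{t-1}e_t=0$ and
$$
H_t:=E_{t-1}e_te_t^T=\omega_tI+\sum_{s<t}a_{t-s}e_se_s^T,\qquad \omega_t=1-\sum_{s<t}a_{t-s}.\tag{2.3}
$$
All time indices lie in $\{1,\dots,n\}$. The weights $a_j\ge0$ may depend on $n$, and $A=\sum_{j\ge1}a_j\le A_0$ for a fixed $A_0<1$. By induction, every $x_t$ has covariance $\Sigma$.

We also assume, for a fixed $\kappa$ and every $\mathcal F_{t-1}$-measurable symmetric matrix $B$, that
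$$
\operatorname{Var}_{t-1}(e_t^TBe_t)\le\kappa\operatorname{tr}(BH_tBH_t).\tag{2.4}
$$
This holds if $e_t=C_tz_t$, where $C_t$ is predictable, $C_tC_t^T=H_t$, and $z_t$ is independent of the past with independent standardized entries having bounded fourth moments. Taking all $a_j=0$ therefore gives BLW's model. We treat two cases.

**Case I.** $\max_ja_j=o(1/\log n)$.

**Case II.** Given $\mathcal F_{t-1}$, the vector $e_t$ is $N(0,H_t)$.

The *average feedback* is
$$
\bar A_n=\frac1n\sum_{s<t}a_{t-s}=\frac1n\sum_t(1-\omega_t).
$$
We say that the *memory is* $o(n)$ if $\sum_j\min(j,n)a_j=o(n)$.

REMARK 2.1. The GARCH(1,1) recursion
$$
H_1=I,\qquad H_{t+1}=(1-a-b)I+a\,e_te_t^T+bH_t
$$
has $a_j=ab^{j-1}$ and $A/(1-A)=a/(1-a-b)$. Its memory is $o(n)$ if $n(1-b)\to\infty$. Case I permits $a\to0$ and $b\to1$ with $A$ fixed. Case II also permits fixed $a$ and $b$.

### 2.3. Large-Dimensional Random Matrix Theory

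For $g>0$, consider the equations
$$
\pi_s=1+\sum_{t>s}a_{t-s}h_t,\qquad \psi_t=\omega_tg+\sum_{s<t}a_{t-s}\phi_s,\tag{2.5}
$$
where
$$
h_t=\frac{\pi_t}{1+\pi_t\psi_t},\qquad \phi_t=\frac{\psi_t}{1+\pi_t\psi_t}.
$$
Put $F(g)=n^{-1}\sum_t\phi_t$, $w(g)=n^{-1}\sum_t\omega_th_t$, and $\bar\pi=1/(1-A_0)$.

LEMMA 2.1. *System (2.5) has a unique positive solution. It satisfies $1\le\pi_t\le\bar\pi$ and $(1-A)g\le\psi_t\le g$. Moreover, $F(g)=gw(g)$ and*
$$
\frac{g}{g+(1+A)/(1-A)}\le F(g)\le\frac g{1+g}.\tag{2.6}
$$
*For $g\le g'$,*
$$
\frac{(1-A_0)(g'-g)}{(1+\bar\pi g')^2}\le F(g')-F(g)\le g'-g,\qquad 0\le w(g)-w(g')\le\frac{g'-g}{g}.\tag{2.7}
$$

Write $S_0=n^{-1}\sum_te_te_t^T$ and $\bar e=n^{-1}\sum_te_t$.

THEOREM 2.1. *Assume Case I and fix $\delta\in(0,1]$. Let $D$ be nonrandom and symmetric, with $\delta I\preceq D\preceq\delta^{-1}I$. Let $g_D$ be the unique root of*
$$
\Psi(g):=n^{-1}\operatorname{tr}\,(gD+F(g)I)^{-1}=1.
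$$
*Then, uniformly over nonrandom vectors $|v|\le1$ and scalars $|\tau|\le1$,*
$$
(v+\tau\bar e)^T(S_0+D)^{-1}(v+\tau\bar e)-v^T(D+w(g_D)I)^{-1}v-\tau^2F(g_D)\longrightarrow0
$$
*in probability and in $L^1$.*

REMARK 2.2. Suppose the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and take $D=z\Sigma^{-1}$ with $z>0$. Summing over an eigenbasis shows that the Stieltjes transform of $\Sigma^{1/2}S_0\Sigma^{1/2}$ at $-z$ is
$$
p^{-1}\operatorname{tr}(zI+w(g_D)\Sigma)^{-1}+o_P(1).
$$
Without feedback, $w(g)=1/(1+g)$, and this is the MP equation.

For Case II, let $L$ be the strictly lower triangular $n\times n$ matrix with independent entries $L_{ts}\sim N(0,a_{t-s})$. Put $\Omega=\operatorname{diag}(\omega_t)$ and
$$
W=(I-L)^T\Omega^{-1}(I-L),\qquad F^G(g)=n^{-1}E\operatorname{tr}\,g(gI+W)^{-1}.
$$

DEFINITION 2.1. The *overprediction constant* $\gamma_n$ is the unique solution of $F(y_n\gamma_n)=y_n$ in Case I, and of $F^G(y_n\gamma_n)=y_n$ in Case II. If both cases apply, either definition may be used.

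THEOREM 2.2. *(a) In either case,*
$$
\frac1{1-y_n}\le\gamma_n\le\frac{1+A}{1-A}\cdot\frac1{1-y_n}.
$$

*(b) In either case, there are constants $c,C>0$ such that, for large $n$,*
$$
c\bar A_n^2\le\gamma_n-\frac1{1-y_n}\le C\bar A_n.
$$

*(c) In Case I, if the memory is $o(n)$ and $A/(1-A)\to\rho$, then $\gamma_n$ converges to the constant (1.1).*

THEOREM 2.3. *In either case, $\|S_0^{-1}\|=O_P(1)$ and $p^{-1}\operatorname{tr}S_0^{-1}=\gamma_n+o_P(1)$. For nonrandom unit vectors $u$ and $v$,*
$$
u^TS_0^{-1}v=\gamma_nu^Tv+o_P(1),\qquad v^TS_0^{-1}\bar e=o_P(1),\qquad \bar e^TS_0^{-1}\bar e=y+o_P(1).
$$

## 3. ESTIMATION

### 3.1. Plug-In Estimator

Let $\bar x$ be the sample mean and $S=n^{-1}\sum_t(x_t-\bar x)(x_t-\bar x)^T$. The divisor $n-1$ gives the same limits. The plug-in return $\hat R$ is (2.1) with $(\bar x,S)$ in place of $(\mu,\Sigma)$.

Thus $\hat R=\mathcal R(\hat\alpha,\hat\beta,\hat\ell)$, where hats denote the same substitution. This requires $S$ to be invertible, which holds with probability tending to one.

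THEOREM 3.1. *In Case I or Case II, for every sequence $(\mu,\Sigma)$,*
$$
\frac{\hat R}{\mathcal R\Big(\sqrt{\gamma_n}\,\alpha,\ \sqrt{\gamma_n\beta^2+\frac y{1-y}},\ \ell/\sqrt{\gamma_n}\Big)}\longrightarrow1\quad\text{in probability}.
$$
*If (2.2) holds, then*
$$
\hat R/R=\sqrt{\gamma_n}+o_P(1).
$$
*Under (2.2), the classical limit $\hat R/R\to(1-y)^{-1/2}$ holds if and only if $\bar A_n\to0$.*

REMARK 3.1. With no feedback, $\gamma_n=1/(1-y_n)$, and we recover the factor in BLW's Theorem 3.2. The result includes the boundary case $\mathbf 1^T\Sigma^{-1}\mu=o(n)$, which they left undecided. Feedback changes the multiplier $\gamma_n$ but leaves unchanged the term $y/(1-y)$, which comes from estimating the mean.

### 3.2. Corrected Estimation

BLW draw $n$ independent vectors from $N(\bar x,S)$ and compute their plug-in return $\hat R^*$. Their corrected estimate is
$$
\hat R_b=\hat R+\sqrt{1-y}\,(\hat R-\hat R^*).
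$$
The resample has no feedback, so it reproduces only part of the bias.

We propose to measure the multiplier on later observations. Let $m=\lceil(n+p)/2\rceil$. Compute $\bar x_{[m]}$, $S_{[m]}$, $\hat\alpha_{[m]}$, $\hat\beta_{[m]}$, and $\hat\ell_{[m]}$ from the first $m$ observations. Put
$$
\hat\gamma=\frac1{p(n-m)}\sum_{t>m}(x_t-\bar x_{[m]})^TS_{[m]}^{-1}(x_t-\bar x_{[m]}),
$$
$$
\tilde R=\mathcal R\left(\frac{\hat\alpha_{[m]}}{\sqrt{\hat\gamma}},\ \sqrt{\frac{\big(\hat\beta_{[m]}^2-\frac p{m-p}\big)_+}{\hat\gamma}},\ \hat\ell_{[m]}\sqrt{\hat\gamma}\right).
$$
This estimator requires no knowledge of the weights $a_j$.

THEOREM 3.2. *Assume Case I or Case II.*

*(a) Under (2.2), $\hat R_b/R=\sqrt{(1-y)\gamma_n}+o_P(1)$. Hence $\hat R_b/R\to1$ in probability if and only if $\bar A_n\to0$.*

*(b) If the memory is $o(n)$, then $\tilde R-R=o_P(1+R)$ for every sequence $(\mu,\Sigma)$. In particular, $\tilde R/R\to1$ in probability if $\liminf R>0$.*

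## 4. ILLUSTRATION

Table 4.1 gives the limits of $\hat R/R$ and, in parentheses, $\hat R_b/R$. They are computed from (1.1), so they apply in Case I with memory $o(n)$ and under (2.2). Under the same conditions, $\tilde R/R\to1$ in every cell.

TABLE 4.1. Limiting overprediction before and after BLW's bootstrap correction

| $y$ | $\rho=0$ | $\rho=1$ | $\rho=4$ |
|---|---|---|---|
| 0.1 | 1.05 (1.00) | 1.19 (1.13) | 1.63 (1.55) |
| 0.5 | 1.41 (1.00) | 2.06 (1.46) | 3.38 (2.39) |
| 0.8 | 2.24 (1.00) | 3.65 (1.63) | 6.22 (2.78) |

For small $y$, formula (1.1) gives $\gamma=1+(1+\rho)^2y+O(y^2)$. To first order, feedback divides the effective sample size by $(1+\rho)^2$.

## 5. CONCLUSION

In the two cases studied, the classical factor is the smallest that can occur. Any nonvanishing average feedback raises it, even though the returns remain serially uncorrelated. When the memory is $o(n)$, the excess can be removed without fitting a GARCH model.

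We have not treated a random initial covariance, matrix-valued feedback, or non-Gaussian returns with fixed lag weights. For memory of order $n$ we determine the factor but give no estimator of it. We make no claim about estimating the optimal allocation.

## APPENDIX

The letters $c$ and $C$ denote positive constants independent of $n$. By (2.4), every predictable $B\succeq0$ satisfies
$$
E_{t-1}(e_t^TBe_t)^2\le(1+\kappa)(\operatorname{tr}BH_t)^2.\tag{A.1}
$$

*Proof of Lemma 2.1.* Since $h_t\le\pi_t$ and $\phi_t\le\psi_t$, the right sides of (2.5) map $[1,\bar\pi]^n\times[(1-A)g,g]^n$ continuously into itself. Brouwer's theorem gives a solution in this box.

Take positive solutions $(\pi,\psi)$ and $(\pi',\psi')$ for $g\le g'$. Let $\lambda$ be the largest of the ratios $\psi_t/\psi_t'$ and $\pi_t'/\pi_t$. The identities
$$
1/h_t=1/\pi_t+\psi_t,\qquad 1/\phi_t=1/\psi_t+\pi_t
$$
give $\phi_t\le\lambda\phi_t'$ and $h_t'\le\lambda h_t$. If $\lambda>1$, the positive constant terms in (2.5) make every ratio strictly smaller than $\lambda$, a contradiction. Hence
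$$
\psi\le\psi',\qquad \pi\ge\pi',\qquad \phi\le\phi',\qquad h\ge h'.
$$
Taking $g=g'$ proves uniqueness.

Sum the identity $h_t\psi_t=\pi_t\phi_t$ over $t$ and insert (2.5). The double sums cancel, leaving $F=gw$. The bounds $h_t\le1/\psi_t\le1/((1-A)g)$ give
$$
1+\frac1g\le\frac1{\phi_t}\le1+\frac{1+A}{(1-A)g},
$$
which proves (2.6).

Finally, $\psi_t'-\psi_t\ge(1-A_0)(g'-g)$ and $\pi'\le\pi$ give the lower bound for $F(g')-F(g)$. The other bounds in (2.7) hold because $F$ increases and $w=F/g\le1$ decreases. □

*Proof of Theorem 2.1.* The function $\Psi$ is continuous and strictly decreasing, and its root satisfies $\delta y_n/2\le g_D\le y_n/\delta$.

Fix $\sigma\in\{-1,1\}$ and $0<\zeta<\delta y/4$. We use the solution of (2.5) at $g=g_D+\sigma\zeta$. In passing from $g_D$ to $g$, every eigenvalue of $gD+F(g)I$ stays bounded and moves by at least $\delta\zeta$ in the direction $\sigma$. So there is $\eta>0$, independent of large $n$, such that
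$$
\sigma\,\omega_r\,g\,(1-\Psi(g))\ge4\eta\quad\text{for all }r.\tag{A.2}
$$
Constants in Steps 1–3 may depend on $\delta$ and $\zeta$.

**Step 1: The interpolating matrices.** For $0\le t<r\le n$, put $H_{r|t}=\omega_rI+\sum_{s\le t}a_{r-s}e_se_s^T$. Define
$$
M_t=D+\frac1n\sum_{s\le t}e_se_s^T+\frac1n\sum_{r>t}h_rH_{r|t},
$$
$$
N_t=D+\frac1n\sum_{s<t}e_se_s^T+\frac1n\sum_{r>t}h_rH_{r|t-1}.
$$
Then $M_0=D+w(g)I$ and $M_n=S_0+D$. The matrix $N_t$ is predictable, and the first equation in (2.5) gives
$$
M_{t-1}=N_t+\frac{h_t}nH_t,\qquad M_t=N_t+\frac{\pi_t}ne_te_t^T.
$$

Write $G_t=M_t^{-1}$, $K_t=N_t^{-1}$, $q_t=e_t^TK_te_t/n$, and $\bar q_t=E_{t-1}q_t$. Let $\epsilon_n=\max_ja_j+1/(\delta n)$, so that $\epsilon_n\log n\to0$. Since $N_t\succeq\delta I+n^{-1}\sum_{s<t}e_se_s^T$,
$$
H_{r|t-1}/n\preceq\epsilon_nN_t\quad(r\ge t).\tag{A.3}
$$
The same lower bound on $N_t$ gives $e_s^TK_te_s/n\le1$ for $s<t$. Together with (2.4) and (A.3), this yields
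$$
\bar q_t\le y_n/\delta+1,\qquad \operatorname{Var}_{t-1}q_t\le\kappa\epsilon_n\bar q_t\le C\epsilon_n.\tag{A.4}
$$

For a predictable $B\succeq0$, define
$$
Y=e_t^TK_tBK_te_t/n,\qquad X=E_{t-1}Y,\qquad \xi=\operatorname{tr}B(G_t-G_{t-1}).
$$
The Sherman-Morrison formula gives
$$
\xi=\operatorname{tr}B(K_t-G_{t-1})-\frac{\pi_t}{1+\pi_tq_t}Y.
$$
The first term lies in $[(1-\bar\pi\epsilon_n)h_tX,\ h_tX]$. To see this, put $P=h_tK_t^{1/2}H_tK_t^{1/2}/n\preceq\bar\pi\epsilon_nI$ and use
$$
(1-\bar\pi\epsilon_n)P\preceq I-(I+P)^{-1}\preceq P.
$$
By (A.1), (A.4), and the Cauchy-Schwarz inequality,
$$
E_{t-1}\xi=\Big(\frac{\pi_t}{1+\pi_t\psi_t}-\frac{\pi_t}{1+\pi_t\bar q_t}+O(\sqrt{\epsilon_n})\Big)X.
$$

Call $t$ *good* if $\sigma(\bar q_t-\psi_t)\le-\eta$. This is a predictable event. For large $n$, at every good time,
$$
\sigma E_{t-1}\xi\le-cX,\qquad E_{t-1}\xi^2\le CX^2,\qquad \sigma E_{t-1}\Big(\frac{q_t}{1+\pi_tq_t}-\phi_t\Big)\le C\sqrt{\epsilon_n}.\tag{A.5}
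$$

**Step 2: All times are good with high probability.** Let $T$ be the first time that is not good, with $T=n+1$ if there is none. Fix $r\le n$. For $t<r$, put
$$
f_t=\operatorname{tr}(G_tH_{r|t})/n,\qquad \Delta_t=\sigma(f_t-f_{t-1}-a_{r-t}\phi_t).
$$
With $B=H_{r|t-1}/n$ in Step 1,
$$
\Delta_t=\sigma\xi+\sigma a_{r-t}\Big(\frac{q_t}{1+\pi_tq_t}-\phi_t\Big).
$$
By (A.3), $Y\le\epsilon_nq_t$ and $X\le C\epsilon_n$. Hence $|\Delta_t|\le C\epsilon_n$. At a good time, (A.5) gives
$$
E_{t-1}\Delta_t\le-cX+C\sqrt{\epsilon_n}\,a_{r-t},\qquad E_{t-1}\Delta_t^2\le C\epsilon_n(X+a_{r-t}).
$$

Take $\lambda=\lambda_0/\epsilon_n$, with $\lambda_0>0$ a sufficiently small constant. Since $e^x\le1+x+x^2$ for $|x|\le1$, at good times and for large $n$ we have
$$
E_{t-1}e^{\lambda\Delta_t}\le e^{\lambda\eta a_{r-t}}.
$$
Iteration and Markov's inequality give
$$
P\Big(\sum_{t<\min(r,T)}\Delta_t>2\eta\Big)\le e^{-\lambda\eta}.\tag{A.6}
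$$

Now $f_0=\omega_rg\Psi(g)$, so the second equation in (2.5) gives
$$
\sum_{t<r}\Delta_t=\sigma(f_{r-1}-\psi_r)+\sigma\omega_rg(1-\Psi(g)).
$$
Also $|f_{r-1}-\bar q_r|\le C\epsilon_n$, because $G_{r-1}\preceq K_r\preceq(1+\bar\pi\epsilon_n)G_{r-1}$. On $\{T=r\}$, inequality (A.2) therefore shows that the sum is at least $3\eta-C\epsilon_n>2\eta$. By (A.6),
$$
P(T\le n)\le n\exp(-\lambda_0\eta/\epsilon_n)\longrightarrow0.
$$

**Step 3: The quadratic form.** Let $v_t=v+\tau n^{-1}\sum_{s\le t}e_s$, and redefine
$$
f_t=v_t^TG_tv_t,\qquad \Delta_t=\sigma(f_t-f_{t-1}-\tau^2\phi_t/n).
$$
By Cauchy-Schwarz, $(v_t-v)(v_t-v)^T\preceq n^{-1}\sum_{s\le t}e_se_s^T$. Thus $f_t$ and $v_{t-1}^TK_tv_{t-1}$ are bounded by a constant.

Take $B=v_{t-1}v_{t-1}^T$ in Step 1 and write $X_t$ for $X$. By (A.3), $X_t\le C\epsilon_n$. Expanding $v_t=v_{t-1}+\tau e_t/n$ gives
$$
f_t-f_{t-1}=\xi+U_t+\frac{\tau^2q_t}{n(1+\pi_tq_t)},\qquad U_t=\frac{2\tau v_{t-1}^TK_te_t}{n(1+\pi_tq_t)}.
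$$
The variable $v_{t-1}^TK_te_t$ has conditional mean zero and conditional variance $nX_t$. By (A.4),
$$
E_{t-1}U_t^2\le4X_t/n,\qquad |E_{t-1}U_t|\le C\sqrt{\epsilon_nX_t/n}\le C\sqrt{\epsilon_n}(X_t+1/n).
$$
At good times it follows that, for large $n$,
$$
E_{t-1}\Delta_t\le-cX_t+C\sqrt{\epsilon_n}/n,\qquad E_{t-1}\Delta_t^2\le C\epsilon_n(X_t+1/n).
$$

The sum $\sum_{t<T}\Delta_t$ is bounded, by telescoping. Taking expectations in the first inequality gives $E\sum_{t<T}X_t\le C$. The second inequality then shows that the martingale part of the sum has second moment at most $C\epsilon_n$. Its predictable part is at most $C\sqrt{\epsilon_n}$. By Step 2,
$$
\sigma\big\{f_n-v^T(D+w(g)I)^{-1}v-\tau^2F(g)\big\}\le o_P(1).
$$
By (2.7), replacing $g$ with $g_D$ changes the left side by at most $C'\zeta$, with $C'$ independent of $n$ and $\zeta$. Use both signs and let $\zeta\downarrow0$. All estimates are uniform in $(v,\tau)$, and boundedness gives convergence in $L^1$. □

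*Proof of Theorem 2.2.* Put $g=y_n\gamma_n$. In Case I, part (a) follows from (2.6).

For Case II, let $\nu$ be the expected spectral distribution of $W$. We claim that
$$
\int\lambda^{-1}d\nu=1,\qquad \int\lambda\,d\nu=1+\frac2n\sum_t\frac{1-\omega_t}{\omega_t},\qquad \int\lambda^2d\nu\le C.\tag{A.7}
$$
Let $z_t$ be independent standard Gaussian vectors, independent of $L$. The recursion
$$
e_t=\sqrt{\omega_t}\,z_t+\sum_{s<t}L_{ts}e_s\tag{A.8}
$$
has conditional law $N(0,H_t)$ given the past, so it realizes Case II. Given $L$, each coordinate of $(e_1,\dots,e_n)$ has covariance matrix $W^{-1}$. This proves the first claim.

Next, $W=\sum_tu_tu_t^T$, where the rows $u_t$ of $\Omega^{-1/2}(I-L)$ are independent and satisfy
$$
E|u_t|^2=(2-\omega_t)/\omega_t,\qquad E|u_t|^4\le C.
$$
The matrix $EW$ is diagonal with bounded entries. This gives the other two claims. Jensen's inequality, applied in $\lambda$ and in $1/\lambda$, now shows that $F^G$ satisfies (2.6). Part (a) follows.

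For (b), note that $g$ is bounded above and away from zero, and that
$$
\frac g{1+g}-y_n=\frac{y_n(1-y_n)}{1+g}\Big(\gamma_n-\frac1{1-y_n}\Big).\tag{A.9}
$$
In Case I, the left side equals
$$
\frac1n\sum_t\frac{g\phi_t}{1+g}\Big\{(\pi_t-1)+\Big(\frac1{\psi_t}-\frac1g\Big)\Big\}.
$$
The numbers $h_t,\phi_t,\psi_t$ are bounded above and away from zero. Hence $n^{-1}\sum_t(\pi_t-1)$ is comparable to $\bar A_n$. Also $0\le g-\psi_t\le g(1-\omega_t)$. So (A.9) is comparable to $\bar A_n$.

In Case II, the first identity in (A.7) shows that the left side of (A.9) equals
$$
\frac{g^2}{(1+g)^2}\int\frac{(1-\lambda)^2}{\lambda(\lambda+g)}\,d\nu.
$$
The integral is at most $g^{-1}(\int\lambda\,d\nu-1)\le C\bar A_n$. By Cauchy-Schwarz, it is at least
$$
\frac{(\int\lambda\,d\nu-1)^2}{\int\lambda(\lambda+g)\,d\nu}\ge c\bar A_n^2.
$$
This proves (b).

For (c), put $A_*=\rho/(1+\rho)$ and fix any $g>0$. Brouwer's theorem gives a positive solution of
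$$
\pi=1+A_*h,\qquad \psi=(1-A_*)g+A_*\phi,
$$
with $h$ and $\phi$ defined as in (2.5). For $0<x<1/2$, let
$$
\Lambda(x)=\limsup_n\ \max_{xn\le t\le(1-x)n}\ \max\Big\{\frac{\pi_t}{\pi},\frac\pi{\pi_t},\frac{\psi_t}\psi,\frac\psi{\psi_t}\Big\}.
$$
This is bounded uniformly in $x$. On the same window, $h_t/h$ and $\phi_t/\phi$ lie asymptotically in $[1/\Lambda(x),\Lambda(x)]$.

Let $x<x'<1/2$. Lags longer than $(x'-x)n$ carry total weight $o(1)$. On the smaller window, (2.5) therefore places $\pi_t/\pi$ asymptotically between
$$
1-\vartheta+\vartheta/\Lambda(x)\quad\text{and}\quad1-\vartheta+\vartheta\Lambda(x),
$$
where $\vartheta=A_*h/\pi\le A_0$. The same holds for $\psi_t/\psi$, with $\vartheta=A_*\phi/\psi\le A_0$. By convexity of the reciprocal,
$$
\Lambda(x')-1\le A_0(\Lambda(x)-1).
$$
Iterating through arbitrarily many intermediate points gives $\Lambda\equiv1$. Hence $F(g)\to\phi$.

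Apply this at $g=y\gamma$, where $\gamma$ is any limit point of $\gamma_n$. By (2.7), $\phi=y$. The identity $h\psi=\pi\phi$ gives $(1-A_*)gh=y$, so
$$
h=\frac1{(1-A_*)\gamma},\qquad \pi=1+\frac\rho\gamma.
$$
Finally, $\pi^2\phi+h=\pi$ becomes $y(1+\rho/\gamma)^2=1-1/\gamma$. Its only positive root is (1.1). □

*Proof of Theorem 2.3 in Case I.* We first bound the smallest eigenvalue. Let $m=\lceil(n+p)/2\rceil$, fix a small $\delta>0$, and put
$$
S_1=\frac1m\sum_{t\le m}e_te_t^T,\qquad \Gamma=\frac{\sqrt\delta}{p}(S_1+\delta I)^{-1}.
$$
The constants in this proof do not depend on $\delta$.

For $D=\delta I$, the root $g_\delta$ in Theorem 2.1 solves $\delta g_\delta+F(g_\delta)=y_n$. Thus $g_\delta\le y_n\gamma_n\le C$ and $(\delta+w(g_\delta))^{-1}=g_\delta/y_n$. Apply the theorem to the first $m$ observations and average over a basis. With probability tending to one, $\operatorname{tr}\Gamma\le C\sqrt\delta$. Also, always, $\operatorname{tr}\Gamma S_1\le\sqrt\delta$.

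Let $J=E_m\sum_{t>m}e_t^T\Gamma e_t$. Summing (2.3) gives
$$
J\le n\operatorname{tr}\Gamma+A_0(m\operatorname{tr}\Gamma S_1+J).
$$
Hence $J\le Cn\sqrt\delta$ with probability tending to one.

Since $H_t\succeq(1-A_0)I$, the Paley-Zygmund inequality and (A.1) give
$$
E_{t-1}\exp\{-(\theta^Te_t)^2\}\le\exp\{-c\min(1,|\theta|^2)\}\quad(\theta\in\mathbb R^p).
$$
Therefore $E_me^{\Phi(\theta)}\le1$, where
$$
\Phi(\theta)=c(n-m)\min(1,|\theta|^2)-\sum_{t>m}(\theta^Te_t)^2.
$$
By Markov's inequality, $\log\int e^\Phi\,dN(0,\Gamma)\le\sqrt n$ with probability at least $1-e^{-\sqrt n}$. On this event, the entropy inequality
$$
\int\Phi\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+\log\int e^\Phi d\Pi
$$
applies simultaneously to $\Pi=N(0,\Gamma)$ and all $\Pi'=N(u,\Gamma)$. For $|u|=1$, the set $\{|\theta|\ge1\}$ has $\Pi'$-probability at least $1/2$. Consequently
$$
\sum_{t>m}\{(u^Te_t)^2+e_t^T\Gamma e_t\}\ge\frac c2(n-m)-\frac{p\,(u^TS_1u+\delta)}{2\sqrt\delta}-\sqrt n.
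$$
If $u^TS_0u<\delta/2$, then $u^TS_1u\le\delta$. For small $\delta$ and large $n$, the last display then forces $\sum_{t>m}e_t^T\Gamma e_t\ge c'n$. The bound on $J$ and Markov's inequality give
$$
\limsup_nP(\lambda_{\min}(S_0)<\delta/2)\le C\sqrt\delta.
$$
Thus $\|S_0^{-1}\|=O_P(1)$.

We can now remove the regularization. We have $E|\bar e|^2=y_n$ and
$$
\|S_0^{-1}-(S_0+\delta I)^{-1}\|\le\delta\|S_0^{-1}\|^2.
$$
By (2.7), $0\le y_n\gamma_n-g_\delta\le C\delta$. Letting $n\to\infty$ and then $\delta\downarrow0$ in Theorem 2.1 gives
$$
(v+\tau\bar e)^TS_0^{-1}(v+\tau\bar e)=\gamma_n|v|^2+\tau^2y+o_P(1).
$$
Polarization gives the three bilinear limits. The trace follows by averaging over a basis before letting $\delta\downarrow0$. □

*Proof of Theorem 2.3 in Case II.* By (A.8) and rotational invariance, $S_0$ has the law of $n^{-1}\sum_tz_tz_t^T/\lambda_t$. Here $\lambda_t$ are the eigenvalues of $W$, independent of the Gaussian vectors $z_t$. Let $S_{(t)}$ omit the $t$th term.

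Since $\operatorname{tr}W=O_P(n)$, all but $(1-y)n/2$ of the $\lambda_t$ are bounded by a common $O_P(1)$ quantity. For an $N\times p$ standard Gaussian matrix, the smallest singular value is below $\sqrt N-\sqrt p-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001). A union bound gives
$$
\|S_0^{-1}\|\le\max_t\|S_{(t)}^{-1}\|=O_P(1).
$$

Put $q_t=z_t^TS_{(t)}^{-1}z_t/n$ and $\hat g=n^{-1}\operatorname{tr}S_0^{-1}$. The Sherman-Morrison formula gives
$$
|\operatorname{tr}S_{(t)}^{-1}-\operatorname{tr}S_0^{-1}|\le\|S_{(t)}^{-1}\|.
$$
Exponential concentration of Gaussian quadratic forms then gives $\max_t|q_t-\hat g|=o_P(1)$. The leverages sum to $p$, so
$$
\frac1n\sum_t\frac{q_t}{\lambda_t+q_t}=y_n.\tag{A.10}
$$

For nonrandom $g$, let $\hat F(g)=n^{-1}\sum_tg/(\lambda_t+g)$. Replacing one row of $L$ changes $n\hat F(g)$ by at most one, by interlacing. The Efron-Stein inequality gives $\hat F(g)=F^G(g)+o_P(1)$.

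By (A.7), $\nu$ puts mass at least $1/2$ on a fixed compact subset of $(0,\infty)$. So the derivative of $F^G$ is bounded away from zero on bounded intervals. Comparing (A.10) with $\hat F(y_n\gamma_n\pm\zeta)$, for small $\zeta>0$, proves $\hat g=y_n\gamma_n+o_P(1)$.

Return to the original vectors. Their joint law is unchanged by $e_t\mapsto\varsigma_tOe_t$, for any signs $\varsigma_t$ and orthogonal matrix $O$. Taking $O$ Haar distributed gives
$$
v^TS_0^{-1}v-p^{-1}\operatorname{tr}S_0^{-1}=O_P(p^{-1/2}),
$$
and polarization handles $u^TS_0^{-1}v$.

Now take independent uniform signs and condition on the original vectors. Then $\bar e^TS_0^{-1}\bar e$ becomes $n^{-1}\varsigma^TP\varsigma$, with $P$ a projection of rank $p$. Its mean is $y_n$ and its variance is at most $2p/n^2$. Likewise, $v^TS_0^{-1}\bar e$ has mean zero and variance $v^TS_0^{-1}v/n$. □

*Proof of Theorem 3.1.* Put $Q=\Sigma^{1/2}S^{-1}\Sigma^{1/2}$. Then
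$$
Q=S_0^{-1}+\frac{S_0^{-1}\bar e\,\bar e^TS_0^{-1}}{1-\bar e^TS_0^{-1}\bar e}.
$$
Theorem 2.3 therefore holds with $Q$ in place of $S_0^{-1}$, except that $\bar e^TQ\bar e\to y/(1-y)$.

Write $\Sigma^{-1/2}\bar x=\alpha u+\beta v+\bar e$, with $u,v$ as in Section 2.1. Projecting on $u$ in the inner product defined by $Q$ gives
$$
\begin{aligned}
\hat\ell&=\ell\gamma_n^{-1/2}(1+o_P(1)),\\
\hat\alpha&=\sqrt{\gamma_n}\,\alpha(1+o_P(1))+o_P(1+\beta),\\
\hat\beta^2&=\gamma_n\beta^2+\frac y{1-y}+o_P(1+\beta^2).
\end{aligned}\tag{A.11}
$$

We use three properties of $\mathcal R$. It is $\sigma_0$-Lipschitz in $(\alpha,\beta)$. It is at least $\sigma_0\beta$. Multiplying any one argument by $\lambda\ge1$ multiplies $\mathcal R$ by a number in $[1,\lambda]$. For $\alpha$ and $\beta$, this last property holds because a maximizer may be chosen with $\alpha s\ge0$ and $t\ge0$. For $\ell$, it follows by rescaling a feasible point. These properties and (A.11) prove the first assertion.

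Considering the two signs of $\alpha$ separately gives
$$
0\le\mathcal R(\alpha,\beta,\ell)-\sigma_0\sqrt{\beta^2+\min(\alpha,0)^2}\le\max(\alpha,0)\,\ell.
$$
Under (2.2), this proves $\hat R/R=\sqrt{\gamma_n}+o_P(1)$. The last assertion follows from Theorem 2.2(b). □

*Proof of Theorem 3.2.* (a) Given the data, the resample is in Case II with no feedback. By (A.11), its parameters satisfy (2.2) in probability. Theorem 3.1 holds for every parameter sequence, so it applies conditionally and gives $\hat R^*/\hat R\to(1-y)^{-1/2}$. Hence $\hat R_b/\hat R\to\sqrt{1-y}$. Now apply Theorems 3.1 and 2.2(b).

(b) Let $\gamma_{[m]}$ be the constant for $p$ assets and $m$ observations. Note that $p/m\to2y/(1+y)<1$. By (A.11) for this sample and the three properties of $\mathcal R$, it suffices to prove $\hat\gamma=\gamma_{[m]}+o_P(1)$.

Put $B=p^{-1}\Sigma^{1/2}S_{[m]}^{-1}\Sigma^{1/2}$. This matrix is $\mathcal F_m$-measurable, with
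$$
\operatorname{tr}B=\gamma_{[m]}+o_P(1),\qquad \|B\|=O_P(1/p).
$$
The mean of the first $m$ vectors $e_t$ has squared $B$-norm $O_P(1/p)$. It therefore remains to show that
$$
\sum_{t>m}V_t=o_P(n),\qquad V_t=e_t^TBe_t-\operatorname{tr}B.
$$
Replacing $B$ by zero on an event of arbitrarily small probability, we may assume $\|B\|\le C/p$.

Choose $r\in(1,2]$ so that $\vartheta=(1+\kappa)^{1-1/r}$ satisfies $\vartheta A_0<1$. Hölder's inequality and (A.1) give
$$
E_{t-1}|e_t|^{2r}\le\vartheta^r(\operatorname{tr}H_t)^r.
$$
By (2.3),
$$
\big\||e_t|^2\big\|_r\le\vartheta\Big(p+A_0\max_{s<t}\big\||e_s|^2\big\|_r\Big).
$$
Induction gives $\||e_t|^2\|_r\le Cp$, and hence $\|V_t\|_r\le C$ for every $t$.

For $t>m$, we have $E_{t-1}V_t=\sum_{s<t}a_{t-s}V_s$. Summation gives
$$
(1-A)\sum_{t>m}V_t=\sum_{t>m}(V_t-E_{t-1}V_t)-\sum_{s>m}V_s\sum_{j>n-s}a_j+\sum_{s\le m}V_s\sum_{t>m}a_{t-s}.
$$
Martingale differences satisfy $E|\sum d_t|^r\le2\sum E|d_t|^r$ for $1\le r\le2$ (von Bahr and Esseen 1965). So the first term is $O_P(n^{1/r})$. Each of the other two terms has $L^1$ norm at most $C\sum_j\min(j,n)a_j=o(n)$. □
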